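# A Short Proof of Convergence in a Probabilistic Model of Learning in Games

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Sanchirico's (1996) theorem that feedback and best response entropy lead play, almost surely, to settle in a minimal inclusive set of the stage game. The proof counts the expected number of times that a finite string of action profiles is played. Feedback bounds this number from above for strings that enter a minimal inclusive set and stay a while, and entropy carries the bound backward along best responses. The two cases of the theorem follow together, from a hypothesis weaker than either.

KEYWORDS: Learning in Games, Minimal Inclusive Sets

Repeated play need not bring players to an equilibrium, but it may confine them to a set of actions that contains all its own best responses. Basu and Weibull (1991) introduced these "inclusive," or curb, sets, and Hurkens (1995) showed that players with bounded memory can learn to play in a minimal one. Sanchirico (1996, Theorem 3) reaches that conclusion without specifying a learning rule. Besides common knowledge of rationality, he makes two assumptions. *Feedback* implies that the chance of leaving an inclusive set, $n$ periods after entering it, is at most $x_n$, where $\sum x_n<\infty$. *Entropy* gives every best response to recent play probability at least $\varepsilon$.

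For a finite Markov chain, one would multiply the chance of reaching a minimal inclusive set by the chance of staying there, and try again after each failure. That argument is not available here. Feedback conditions only on the length of the current run, so it guarantees nothing after any particular history. Sanchirico therefore proves separate almost sure theorems on absorption and repulsion, the second through a conditional Borel–Cantelli lemma, and joins them by an induction over nested inclusive sets. I know of no other proof at this level of generality.

His opening example shows how a count can replace these steps.

| | Heads | Tails | Out |
|---|---|---|---|
| **Heads** | 1, −1 | −1, 1 | 1, 2 |
| **Tails** | −1, 1 | 1, −1 | −1, −4 |

GAME 1

Write profiles by their initials. The only minimal inclusive set is $\{HO\}$. Choose $N$ with $\sum_{n\ge N}x_n\le\frac12$. A run that enters $HO$ and lasts $N$ periods then lasts forever with probability at least $\frac12$. At most one run lasts forever, so the expected number that last $N$ periods is at most 2. On the other hand, each play of $TT$ is followed, with probability at least $\varepsilon^{N+2}$, by the successive best responses $TH$, $HH$, and $N$ plays of $HO$. Hence
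$$\varepsilon^{N+2}\cdot(\text{expected number of plays of }TT)\le 2,$$
and almost surely $TT$ is played only finitely often. The general proof is the same computation, applied to pairs of consecutive profiles.

The ingredients have precedents. LEMMA 1 and its proof are Sanchirico's, as is the use of best response chains. So is the observation that different dates of final entry are disjoint events, by which he bounds the expected number of entries in proving his Theorem 1. Reaching a curb set by successively adding best responses is an idea found in Hurkens (1995); see also Young (1998). Comparing expected numbers of visits along a path is the textbook proof that transience is a class property of Markov chains (Norris (1997, Section 1.5)). Sums like the one in LEMMA 2 occur in extensions of the first Borel–Cantelli lemma (Stepanov (2023)). What is added here is to combine feedback and entropy in expectation, before making any almost sure statement.

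Section 1 states the model. Section 2 gives the two inequalities and the chains that connect them. Section 3 proves the theorem, and Section 4 concludes. An appendix proves LEMMA 1, so that no result of the original paper is assumed.

## 1. FRAMEWORK AND ASSUMPTIONS

Let $G$ be a finite game with set of action profiles $A=\prod_i A_i$. Let $b_i(\psi)$ be the set of player $i$'s best responses to a probability measure $\psi$ on $A_{-i}$. For nonempty $E\subseteq A$, with projection $E_{-i}$ on $A_{-i}$, put
$$B(E)=\prod_i\ \bigcup_{\psi:\ \psi(E_{-i})=1} b_i(\psi).$$
This is Sanchirico's $b\circ\Delta(E)$. It is a nonempty product set, and it increases with $E$.

A nonempty product set $I\subseteq A$ is *inclusive* if $B(I)\subseteq I$, and *minimal* inclusive if, in addition, no proper subset is inclusive. A nonempty intersection of inclusive sets is inclusive, so distinct minimal inclusive sets are disjoint.

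A *string* is a nonempty finite sequence of profiles. For $\rho\ge1$, let $B_\rho(w)$ be $B$ applied to the set of the last $\rho$ terms of the string $w$, or of all its terms if there are fewer. Since $B$ is increasing,
$$B_\rho(w)\subseteq B_\rho(w')\quad\text{whenever }w'\text{ ends with }w. \tag{1}$$

**DEFINITION 1:** A string $(w_1,\dots,w_k)$ is a *$\rho$-chain* from $w_1$ if $w_{l+1}\in B_\rho(w_1,\dots,w_l)$ for $1\le l<k$. The *plateau* of a nonminimal inclusive set $I$ consists of the profiles of $I$ that lie in no inclusive proper subset of $I$. The *size* $s(G)$ is the least $\rho\ge 1$ such that, from each profile of each plateau, some $\rho$-chain leads out of that plateau.

In Sanchirico's terms, a $\rho$-chain is a best response chain of span at most $\rho$. LEMMA 4 shows that $s(G)$ is finite.

Beliefs are described by the type spaces $\Theta_i$ of Tan and Werlang (1988). A type $\theta_i$ is identified with a probability measure on $A_{-i}\times\Theta_{-i}$, and $b_i(\theta_i)$ denotes the best responses to its marginal on $A_{-i}$. Let $K_i$ be the set of types consistent with common knowledge of rationality. Such a type is certain that the opponents best respond, certain that they are certain of the same, and so on. Intersecting these countably many events gives the only property we use:
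$$\theta_i\big(\theta_j\in K_j\text{ and }a_j\in b_j(\theta_j)\big)=1\qquad\text{for all }\theta_i\in K_i\text{ and }j\ne i. \tag{2}$$

**DEFINITION 2:** For a product set $E\subseteq A$, put $S_i^0(E)=\emptyset$. Let $S_i^{m+1}(E)$ consist of the types $\theta_i$ such that, for every $j\neq i$ and every action $c\in A_j\setminus E_j$,
$$\theta_i(a_j=c)>0\quad\text{implies}\quad\theta_i\big(a_j=c,\ \theta_j\in S_j^m(E)\big)>0.$$
In particular, $S_i^1(E)$ consists of the types certain of $E_{-i}$. The set $E$ is *salient* at the type profiles in $S(E)=\prod_i\bigcup_m S_i^m(E)$.

Let $P$ be a probability measure on sequences $(\theta^t,a^t)_{t\ge1}$ of type and action profiles. Let $\Gamma$ be a family of product subsets of $A$, and let $\rho\ge1$. Bounds on conditional probabilities are required only when the condition has positive probability.

**ASSUMPTION 0:** For all $i$ and $t$, almost surely $\theta_i^t\in K_i$ and $a_i^t\in b_i(\theta_i^t)$.

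**ASSUMPTION 1($\Gamma$):** Each $E\in\Gamma$ has a nonnegative summable sequence $\{x_n\}$ such that, for all $s,n\ge1$,
$$P\big(\theta^{s+n+1}\in S(E)\ \big|\ a^s\notin E;\ a^{s+1},\dots,a^{s+n}\in E\big)\ge1-x_n.$$

**ASSUMPTION 2($\rho$):** There is an $\varepsilon>0$ such that, for all $t\ge\rho$, all strings $h$ of length $t$, and all $a\in B_\rho(h)$,
$$P\big(a^{t+1}=a\ \big|\ (a^1,\dots,a^t)=h\big)\ge\varepsilon.$$

These are Sanchirico's assumptions, except that the last is not imposed in the first $\rho$ periods.

## 2. INTERMEDIATE RESULTS

For a string $w$ of length $k$, define
$$V(w)=\sum_{t\ge\rho}P\big((a^t,\dots,a^{t+k-1})=w\big)\in[0,\infty].$$
This is the expected number of occurrences of $w$ from date $\rho$ on, overlaps included.

### 2.1 Salience, Feedback and an Upper Bound

**LEMMA 1** [Salience]: *Under ASSUMPTION 0, if $I$ is inclusive, then almost surely $\theta^t\in S(I)$ implies $a^t\in I$.*

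The proof is a short induction, given in the Appendix.

**LEMMA 2** [Upper Bound]: *Let ASSUMPTIONS 0 and 1($\Gamma$) hold, and let $I\in\Gamma$ be inclusive. There is an $N\ge1$ such that $V(w)\le2$ for every string $w$ that has a term outside $I$ and whose last $N$ terms lie in $I$.*

*Proof:* Choose $N$ with $\sum_{n\ge N}x_n\le\frac12$. Let
$$R_s^n=[a^s\notin I;\ a^{s+1},\dots,a^{s+n}\in I].$$
As $n$ grows, these events decrease to the event $R_s^\infty$ that $s$ is the last date at which play is outside $I$. By ASSUMPTION 1 and LEMMA 1, $P(R_s^n)-P(R_s^{n+1})\le x_nP(R_s^n)$. Summing over $n\ge N$ gives
$$P(R_s^N)-P(R_s^\infty)\le\tfrac12P(R_s^N).$$
Let $w_l$ be the last term of $w$ outside $I$. An occurrence of $w$ starting at date $t$ implies $R^N_{t+l-1}$. Since the events $R_s^\infty$ are disjoint,
$$V(w)\le\sum_{s\ge1}P(R_s^N)\le2\sum_{s\ge1}P(R_s^\infty)\le2.\qquad\blacksquare$$

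### 2.2 Chains, Entropy and a Lower Bound

Write $wa$ for the string $w$ followed by the profile $a$.

**LEMMA 3** [Lower Bound]: *Under ASSUMPTION 2($\rho$), if $a\in B_\rho(w)$, then $V(wa)\ge\varepsilon V(w)$.*

*Proof:* By (1), any history of length at least $\rho$ that ends with $w$ is followed by $a$ with probability at least $\varepsilon$. Sum over histories and dates. ■

The next lemma concerns the stage game alone.

**LEMMA 4** [Chains]: *(i) $s(G)\le|A|$. (ii) If $\rho\ge s(G)$, then from every profile some $\rho$-chain leads into a minimal inclusive set.*

*Proof:* Since $B$ is increasing, a chain that starts in an inclusive set stays in it.

(i) Begin a list with any profile in the plateau of a nonminimal inclusive set $I$. Writing $D$ for the set of profiles listed so far, append an element of $B(D)\setminus D$ as long as there is one. The result is an $|A|$-chain with $B(D)\subseteq D\subseteq I$. Then $B(B(D))\subseteq B(D)$, so $B(D)$ is inclusive and contains a minimal inclusive set. The chain visits this proper subset of $I$, and so leaves the plateau.

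(ii) Fix a profile $a$. Among the inclusive sets that contain the last term of some $\rho$-chain from $a$ ($A$ is one), let $I$ have the fewest elements. If $I$ were not minimal, that last term would lie in its plateau. A second $\rho$-chain would lead from there out of the plateau while staying in $I$, and hence into a smaller inclusive set. By (1), the two chains join to form a $\rho$-chain from $a$, contrary to the choice of $I$. ■

## 3. CONVERGENCE

**THEOREM** [Convergence]: *Let $P$ satisfy ASSUMPTIONS 0, 1($\Gamma$) and 2($\rho$), where $\Gamma$ contains every minimal inclusive set and $\rho\ge s(G)$. Then, almost surely, there is a minimal inclusive set that contains $a^t$ for all sufficiently large $t$.*

Sanchirico's Theorem 3 assumes either that $\Gamma$ contains all inclusive sets and $\rho\ge s(G)$, or that $\Gamma$ contains the minimal ones and $\rho\ge|A|$. Both cases are covered, the second by LEMMA 4(i).

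*Proof:* Let $a,a'$ be profiles, possibly equal, such that no minimal inclusive set contains both. By LEMMA 4(ii), some $\rho$-chain leads from $a'$ into a minimal inclusive set $I$. Take $N$ for this set from LEMMA 2. Form a string $w$, of length $k$ say, by writing $a$, then the chain, and then $N$ further profiles, each a best response to its predecessor.

The last $N$ terms of $w$ lie in $I$, while $a$ or $a'$ does not, so LEMMA 2 applies to $w$. By (1), each term from the third on belongs to $B_\rho$ of the string before it, so LEMMA 3 applies $k-2$ times. Thus
$$\varepsilon^{k-2}\,V(a,a')\le V(w)\le2. \tag{3}$$

Each of the finitely many such pairs $(a,a')$ therefore has a finite expected number of occurrences, and almost surely occurs only finitely often. From some date on, then, $a^t$ and $a^{t+1}$ always lie in a common minimal inclusive set. These sets are disjoint, so it is always the same one. ■

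## 4. CONCLUSION

The proof shows that feedback is needed only on the minimal inclusive sets, even when recent history is as short as $s(G)$. The larger inclusive sets serve only to construct a chain. It also gives a quantitative form of convergence. If $L$ bounds the numbers $k-2$ in (3), then the expected number of dates $t\ge\rho$ at which $a^t$ and $a^{t+1}$ share no minimal inclusive set is at most $2|A|^2\varepsilon^{-L}$.

## 5. APPENDIX: PROOF OF LEMMA 1

By ASSUMPTION 0, it suffices to show that $b_i(\theta_i)\subseteq I_i$ for all $m$, all $i$, and all $\theta_i\in K_i\cap S_i^m(I)$. For $m=0$ there is nothing to prove. Assume the claim for $m$, and let $\theta_i\in K_i\cap S_i^{m+1}(I)$.

Suppose $\theta_i$ gave positive probability to an action $c\notin I_j$ of some opponent $j$. By DEFINITION 2 and (2), there would be a type $\theta_j\in K_j\cap S_j^m(I)$ with $c\in b_j(\theta_j)$, contrary to the claim for $m$. So $\theta_i$ is certain of $I_{-i}$. Since $I$ is inclusive, $b_i(\theta_i)\subseteq I_i$. ■
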